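# A Linear Invariant for the PASO Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main convergence theorem for PASO, the step-parallel optimizer of Lu et al. (2026, Theorem P.3). The proof follows one invariant: *the error of the finished trajectory is at most a multiple of the learning rate spent so far*. This replaces the original contraction lemma, the separate estimate for the history, and the recurrence over all earlier blocks. The hypotheses and constants are unchanged, and the bound obtained is sharper. The argument also covers update rules with memory, such as Adam, for which a cancellation used in the original proof is unavailable.

## 1. Introduction

Gradient descent (GD) produces its iterates one at a time. PASO (Lu et al., 2026) treats them as the unknowns of a triangular system and updates a window of them simultaneously. It comes with two kinds of guarantee. Propositions 3.3 and 3.4 of that paper say that the system determines the GD trajectory, and that fixed-point iteration finds it in at most $T$ rounds. These have a known two-line proof, which we recall. The main theorem, Theorem P.3, bounds the error when each window is stopped early and passes inexact weights to the next.

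The original proof compares the iteration with an auxiliary evaluation at the exact block and the inexact history. It bounds the two resulting differences separately, then solves a recurrence involving every earlier block. *Can the error be controlled directly?* It can, if time is measured by cumulative learning rate.

The contributions are:

- a proof of the error bound from one estimate for a sweep and one invariant, using no outside result;
- validity for all update rules allowed by the theorem, including those that depend on earlier weights;
- an improvement of the amplification factor over $m$ blocks from $(1+b)^{m-1}$ to $1+(m-1)b(1+b/2)^{m-2}$.

## 2. Related Work

**Triangular Systems.** Song et al. (2021, Proposition 1) prove finite termination of Jacobi iteration for causal recursions. Their GS-Jacobi scheme is the block iteration studied here. Shih et al. (2023) and Tang et al. (2024) develop windowed versions for diffusion sampling. Appendix A repeats the termination argument from this line of work and claims no novelty.

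**Blockwise Picard Iteration.** Iterating on consecutive short blocks is standard in parallel sampling (Anari et al., 2024; Chen et al., 2024; Wei et al., 2026). Integrating an error bound in time is the classical Picard–Lindelöf device (Coddington & Levinson, 1955). Recent discrete versions appear in Yao et al. (2026) and Bui (2026). We borrow its simplest case, $\int_0^s u\,du=s^2/2$.

The closest work is Appendix P of Lu et al. (2026), the only earlier proof of the block bound that we know. We keep its geometric summation inside a block. What changes is the treatment of the history.

## 3. Proposed Method

### 3.1. Preliminary: GD as a Triangular System

Fix the mini-batches, an initial weight $w_0$, and learning rates $\eta_\tau\ge0$. For a sequence of weights $Z=(z_0,z_1,\dots)$, write $Z_{\le\tau}=(z_0,\dots,z_\tau)$ and

$$G_t(Z)=w_0-\sum_{\tau<t}\eta_\tau\, g_\tau(Z_{\le\tau}),$$

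where $g_\tau$ is the optimizer's update rule. This is the map $F_{t-1}$ of Lu et al. The GD trajectory $W$ is defined by $w_t=G_t(W)$. All norms are Frobenius norms.

A *sweep* over a set of indices replaces $z_t$ by $G_t(Z)$ simultaneously for all $t$ in the set.

**Proposition 3.1** (Exact Recovery; proof in App. A). *For arbitrary maps $g_\tau$, the system $z_t=G_t(Z)$, $0\le t\le T$, has $W$ as its only solution. From any guess with $z_0=w_0$, at most $T$ sweeps over all indices produce $W$.*

**Definition 3.2** (Block Iteration). Partition $\{0,\dots,T-1\}$ into consecutive blocks $\mathcal B_1,\dots,\mathcal B_m$, each of size at most $p$. In order, each block is initialized, swept $n$ times, and frozen. The total number of sweeps is $K=mn$. Let $E_m$ be the distance between the final weights of $\mathcal B_m$ and $W_{\mathcal B_m}$.

### 3.2. Assumptions

These are Assumptions P.1 and P.2 of Lu et al.

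**Assumption 3.3** (Lipschitz Updates). For some $C>0$ and all $\tau,X,Y$,
$$\|g_\tau(X_{\le\tau})-g_\tau(Y_{\le\tau})\|\le C\|X_{\le\tau}-Y_{\le\tau}\|.$$

**Assumption 3.4** (Initial Error). For some $D>0$, the initial guess of every block $\mathcal B_i$ is within distance $D$ of $W_{\mathcal B_i}$.

The constants are also theirs:

$$\rho_1=\sqrt p\,C\max_i\sum_{\tau\in\mathcal B_i}\eta_\tau,\qquad \rho_2=\sqrt p\,C\sum_{\tau\in\mathcal B_1\cup\dots\cup\mathcal B_{m-1}}\eta_\tau .$$

They define $\rho_2$ as a maximum over the histories of the blocks, and that maximum is attained at the last block.

### 3.3. Main Theorem

For real $K\ge0$, put

$$\beta(K)=D\rho_1^{K/m}\left(1+\frac{\rho_2\,(1-\rho_1^{K/m})}{1-\rho_1}\right)^{m-1}.$$

**Theorem 3.5** (Convergence and Speedup; proof in App. B). *Suppose Assumptions 3.3 and 3.4 hold and $0<\rho_1<1$.*

*(1) Error bound. With $b=\rho_2(1-\rho_1^n)/(1-\rho_1)$,*

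$$E_m\le D\rho_1^n\Big(1+(m-1)\,b\,(1+b/2)^{m-2}\Big)\le D\rho_1^n(1+b)^{m-1}=\beta(K).$$

*(2) Speedup condition. If $\beta(T)<\epsilon$, then $\beta(K)<\epsilon$ for some real $K\in[0,T)$. The converse holds whenever $\epsilon\le D$.*

For $\epsilon>D$, the initial guess already has the required accuracy.

If $\rho_1,\rho_2\le\rho<1$, then $1+b\le1+\rho+\dots+\rho^n$. This gives Corollary P.4 of Lu et al.:

**Corollary 3.6** (Uniform Factor). *If also $\rho_1,\rho_2\le\rho<1$, then*
$$E_m\le D\rho^n\left(\frac{1-\rho^{n+1}}{1-\rho}\right)^{m-1}.$$

## 4. Comparison of the Proofs

The original derivation of part (1) occupies Eqs. (59)–(73) of Lu et al. Table 1 compares it with Appendix B.

*Table 1. Ingredients of the two arguments.*

| | Lu et al. (2026) | This paper |
|---|---|---|
| One sweep | Contraction lemma, auxiliary evaluation, history estimate | One comparison with $W$ |
| One block | Geometric sum | Geometric sum |
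| Passed to the next block | All earlier block errors | One slope |
| Across blocks | Full-history recurrence, solved by strong induction | Multiply the slope by $1+b/2$ |
| Updates with memory | Cancellation fails | Covered |

The cancellation in question precedes their Eq. (64). It asserts that the updates inside a block agree whenever the block's own weights agree. This holds for plain SGD, but momentum and Adam also read the inexact history. Example C.1 shows that the resulting recurrence, their Eq. (66), can fail under the stated assumptions. Theorem 3.5 shows that their final bound is nevertheless true.

## 5. Limitations and Discussion

Two phrases in the original statement need a precise meaning. In both cases we use the meaning adopted in the original proof.

**Sweeps per Block.** The statement calls $K/m$ an average, while the proof gives each block exactly $K/m$ sweeps (their Eq. (67)). The bound is false for arbitrary allocations with that average (Example C.2).

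**Speedup.** The original proof of part (2) concerns the bound $\beta$ as a function of $K$, without rounding. The condition is not necessary for the actual error to be small: if all $g_\tau$ vanish, one sweep per block is exact. Also, rounding $K$ up to a multiple of $m$ can remove the strict saving (Example C.2).

Like Theorem P.3, our result concerns the block iteration. We make no claim about the adaptive stopping rule in the PASO implementation.

## 6. Conclusion

The error of the frozen trajectory stays below a straight line in the cumulative learning rate, and each intermediate block multiplies the slope by $1+b/2$. This invariant proves the PASO bound with its original constants, for update rules with or without memory.

## A. Proof of Proposition 3.1

The map $G_t$ reads only indices below $t$, so after $k$ sweeps the weights at $0,\dots,k$ agree with $W$. A solution is unchanged by sweeps and therefore equals $W$. ∎

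This holds for every realization of the mini-batches, so it also gives the unbiasedness asserted by Lu et al.

## B. Proof of Theorem 3.5

### B.1. Notation

For $n=0$, part (1) is Assumption 3.4, so let $n\ge1$. Put

$$s_t=\sqrt p\,C\sum_{\tau<t}\eta_\tau,\qquad d=D\rho_1^{n-1},\qquad S_j=\sum_{l=0}^{j-1}\rho_1^l .$$

Then $b=\rho_2S_n$. The clock $s_t$ advances by at most $\rho_1$ per block and equals $\rho_2$ at the start of the last block. Let $h_t$ be the error of the final weights on the indices $0,\dots,t$.

### B.2. Error Bound

**Step 1: One block.** Let $t$ lie in a block with first index $a$, and put $\theta=s_t-s_a\le\rho_1$. Suppose that $L\ge0$ satisfies $h_\tau\le Ls_\tau$ for all $\tau<a$. Let $Z^j$ be the weights after $j$ sweeps of this block, and let $x_j$ be their error on the indices $a,\dots,t$.

After the next sweep, each of these at most $p$ weights has error at most $C\sum_{\tau<t}\eta_\tau\|Z^j_{\le\tau}-W_{\le\tau}\|$. Hence

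$$x_{j+1}\le\sum_{\tau<t}(s_{\tau+1}-s_\tau)\,\|Z^j_{\le\tau}-W_{\le\tau}\|\le\tfrac12Ls_a^2+\theta\sqrt{x_j^2+(Ls_a)^2}.\tag{1}$$

The terms with $\tau<a$ were summed using $(s_{\tau+1}-s_\tau)s_\tau\le\frac12(s_{\tau+1}^2-s_\tau^2)$.

Choose any $\kappa\ge1$. If $Ls_a\le d$, we also allow $\kappa=\frac12$. In either case, squaring shows that $\sqrt{X^2+(Ls_a)^2}\le X+\kappa Ls_a$ for all $X\ge d$. So (1) gives

$$x_{j+1}\le\theta\max\{x_j,d\}+f,\qquad\text{where } f=Ls_a\big(\tfrac12s_a+\kappa\theta\big).$$

Starting from $x_0\le D$, we get $\max\{x_j,d\}\le D\rho_1^j+S_jf$ for $j\le n-1$. One more sweep yields

$$x_n\le d\theta+S_nf.\tag{2}$$

**Step 2: The invariant.** In the first block $s_a=0$, so (2) reads $h_t\le ds_t$. This settles $m=1$. It is also the case $i=1$ of the following claim, made for $1\le i\le m-1$:

$$h_t\le L_is_t\quad\text{on the first } i \text{ blocks},\qquad L_i=d\,(1+b/2)^{i-1}.\tag{3}$$

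Assume (3) for some $i<m-1$ and take $t\in\mathcal B_{i+1}$. With $L=L_i$ and $\kappa=1$, we have $f\le\frac12L_is_t^2\le\frac12L_i\rho_2s_t$. Since $d\le L_i$, (2) gives

$$h_t\le h_{a-1}+x_n\le L_is_a+d\theta+\tfrac12bL_is_t\le L_{i+1}s_t .$$

As $L_i\le L_{i+1}$, this proves (3) for $i+1$.

**Step 3: The last block.** Let $k=m-1\ge1$, $t=T-1$ and $L=L_k$. Here $s_a=\rho_2\le k\rho_1$. We may take $\kappa=k/2$, because either $k\ge2$, or $k=1$ and $Ls_a\le d\rho_1\le d$. Then $f\le kL_k\rho_1\rho_2$, and (2) gives

$$E_m\le d\rho_1+kbL_k\rho_1=D\rho_1^n\big(1+kb\,(1+b/2)^{k-1}\big).$$

This is the first inequality of part (1). The second follows from the binomial theorem with $u=1+b/2$:

$$(1+b)^k-1=(u+b/2)^k-(u-b/2)^k\ge kb\,u^{k-1}.\qquad∎$$

### B.3. Speedup Condition

The first assertion of part (2) follows from the continuity of $\beta$. For the converse, $K\mapsto1-\rho_1^{K/m}$ is concave, so $\log\beta$ is concave. Since $\beta(0)=D$, we have $\beta(K)\ge\min\{D,\beta(T)\}$ on $[0,T]$. Thus $\beta(K)<\epsilon\le D$ forces $\beta(T)<\epsilon$. ∎

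## C. Examples

These examples support Sections 4 and 5 and are not used in the proof. Both have scalar weights, $W=0$, $C=D=1$ and $\eta=1/100$.

**Example C.1** (Updates with Memory). Take the blocks $\{0,1,2\}$ and $\{3,4,5\}$, with $p=3$ and $n=1$. Let $g_1=z_1$ and $g_3=z_2$, and let all other updates vanish. Set $\eta_3=\frac12$ and all other rates to $\eta$. Then $\rho_1=0.52\sqrt3<1$ and $\rho_2=0.03\sqrt3$.

From the guesses $(0,1,0)$ and $(0,0,0)$, the outputs are $(0,0,-\eta)$ and $(0,\eta/2,\eta/2)$. The second block starts exact and receives a history error of $\eta$. Eq. (66) of Lu et al. would therefore bound its error by $\rho_2\eta<0.06\,\eta$. Its actual error is $\eta/\sqrt2$.

**Example C.2** (Averages and Rounding). Take the blocks $\{0,1\}$ and $\{2,3\}$, with $p=2$, $g_\tau=z_\tau$ and all rates equal to $\eta$. Then $\rho_1=\rho_2=2\sqrt2\,\eta$ and $\beta(4)<0.001$.

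From the guesses $(0,0)$ and $(1,0)$, the first block stays exact. The second has error $1$ initially and $0.01$ after one sweep. Giving the blocks three sweeps and one sweep therefore violates the bound at $K=4$. Moreover, $\beta(T)<\epsilon$ for $\epsilon=0.005$, yet no run with equal sweep counts and $K<T=4$ reaches that accuracy.
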